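Claude

*Autonomous unpublished manuscript*

*Research article*

# Loss of acceleration in Hager-Zhang type directions with a shifted secant vector: exact line search on convex quadratics

**Abstract:** Hager-Zhang type schemes for monotone equations often replace the secant vector $y$ by $y+\varsigma s$ with a constant $\varsigma>0$. This paper asks what that safeguard does to the conjugate gradient rate. We use the direction with exact line search and the standard start, on quadratics with spectrum in $[\mu,L]$ and large $\kappa=L/\mu$. We count worst-case iterations per digit in the limit of high accuracy. Without the shift, the order is $\sqrt\kappa$. We prove that every constant shift raises it to at least $\kappa^{2/3}$. For $0<\varsigma\le\mu$ the order is $\kappa$, as for steepest descent, already in three variables. For $\sqrt{\mu L}\le\varsigma\le L$ it is exactly $\kappa\sqrt{\varsigma/L}$. In between our bounds do not match, and the best shift has an order between $\kappa^{2/3}$ and $\kappa^{3/4}$. The symmetric part of the iteration matrix behaves differently: its order is exactly $\kappa\sqrt{(\mu+\varsigma)/(L+\varsigma)}$ for every $\varsigma>0$.

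**Keywords:** conjugate gradient method; Hager-Zhang direction; modified secant equation; worst-case rate; orthogonal polynomials

**Mathematics Subject Classification:** 65F10, 65K05, 90C30

## 1. Introduction

Large systems of monotone equations
$$F(\bar a)=0,\qquad \bar a\in\mathbb R^n,\tag{1.1}$$
are often solved with search directions taken from the conjugate gradient (CG) method. These directions need little memory. On a positive definite linear system with condition number $\kappa$, the CG method [2] also needs only $O(\sqrt\kappa)$ iterations per digit, where steepest descent needs order $\kappa$.

Recently, Halilu et al. [1] combined the projection technique of [3] with a variant of the Hager-Zhang (HZ) direction [4]. Their direction is $d_k=-M_kF_k$, where $F_k=F(a_k)$ and
$$M_k=\theta_k\left(I-\frac{s_{k-1}\bar y_{k-1}^T}{s_{k-1}^T\bar y_{k-1}}+\gamma\frac{\|\bar y_{k-1}\|^2s_{k-1}s_{k-1}^T}{(s_{k-1}^T\bar y_{k-1})^2}\right),\qquad \bar y_{k-1}=y_{k-1}+\varsigma s_{k-1}.\tag{1.2}$$
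Here $\theta_k,\gamma,\varsigma>0$, $s_{k-1}$ is the line search step, and $y_{k-1}$ is the change of $F$ along it. In their descent analysis, the authors pass to a revised direction $-\overline M_kF_k$, where $\overline M_k=(M_k+M_k^T)/2$. Both matrices give the same value of $F_k^Td_k$.

The shift in (1.2) goes back to Li and Fukushima [5], and Zhou and Zhang [6] used it in a CG method. Babaie-Kafaki and Ghanbari [7] used the symmetric part to prove descent. Both devices have since been applied to many schemes; see the survey [8].

Several results show that the CG rate can be lost. Crowder and Wolfe [9] and Powell [10] showed that a wrong first direction generally leads to merely linear convergence on a quadratic. Das Gupta et al. [11] found smooth strongly convex functions on which a few nonlinear CG steps do no better than steepest descent. Kuruzov et al. [12] proved a lower bound of order $\kappa$ per digit for the plane-search form of CG on that class. These results need a nonstandard start or a nonquadratic objective. To our knowledge, the effect of the shift alone on the worst-case rate has not been determined.

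We therefore ask whether (1.2) keeps the CG rate under the most favorable conditions: a quadratic objective, exact line search and $d_0=-F_0$. It does not, for any $\varsigma>0$. The revised direction does, precisely when $\varsigma=O(\mu)$. Table 1 summarizes Theorems 5.3 and 6.1.

**Table 1.** Order of the worst-case number of iterations per digit, for spectrum in $[\mu,L]$, large $\kappa=L/\mu$ and high accuracy.

| Shift | $-M_kF_k$ | $-\overline M_kF_k$ |
|---|---|---|
| $0<\varsigma\le\mu$ | $\kappa$ | $\sqrt\kappa$ |
| $\mu\le\varsigma\le\sqrt{\mu L}$ | between $\kappa\sqrt{\varsigma/L}+L/\varsigma$ and $L/\sqrt{\mu\varsigma}$ | $\kappa\sqrt{\varsigma/L}$ |
| $\sqrt{\mu L}\le\varsigma\le L$ | $\kappa\sqrt{\varsigma/L}$ | $\kappa\sqrt{\varsigma/L}$ |
| $\varsigma\ge L$ | $\kappa$ | $\kappa$ |

The results concern the directions. They are not rate statements for the full projection algorithm of [1], whose line search is inexact.

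Section 2 fixes the setting, and Section 3 derives the basic identities. Sections 4 and 5 prove the upper and lower bounds for $M_k$. Section 6 treats $\overline M_k$, and Section 7 concludes.

## 2. Preliminaries

Let $A$ be symmetric, let $0<\mu<L$, and let
$$f(a)=\tfrac12(a-\bar a)^TA(a-\bar a),\qquad F=\nabla f,\qquad \mu I\preceq A\preceq LI.\tag{2.1}$$
Write $f_k=f(a_k)$. For a given method, let $E_K$ be the supremum of $f_K/f_0$ over all dimensions, all such $A$ and all $a_0\ne\bar a$. Its *cost per digit* $\mathcal N$ is defined by
$$\limsup_{K\to\infty}E_K^{1/K}=e^{-1/\mathcal N}.\tag{2.2}$$
The classical bounds give $\mathcal N\le\sqrt\kappa/4$ for CG and $\mathcal N\sim\kappa/4$ for steepest descent.

The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ and $\asymp$ are absolute. Symbols introduced in a proof are local to it. We use two published results.

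**(i) Orthogonal polynomials** [2, 13]. Let $\alpha_k>0$ for $k\ge0$, $e_k>0$ for $k\ge1$, and $e_0=0$. Define
$$(\mathcal By)_k=\alpha_k^2(y_k-y_{k+1})+e_k(y_k-y_{k-1}),\qquad \mathcal M[\lambda^j]=(\mathcal B^j)_{00}.\tag{2.3}$$
Let the polynomials $R_k(\lambda)$ solve $\mathcal BR=\lambda R$ with $R_0=1$. Their monic multiples are orthogonal for $\mathcal M$, with squared norms $\prod_{j<k}\alpha_j^2e_{j+1}$. The monic multiples of $(R_k-R_{k+1})/\lambda$ are orthogonal for $\mathcal M[\lambda\,\cdot\,]$, with squared norms $\alpha_k^2\prod_{j<k}\alpha_j^2e_{j+1}$.

**(ii) Persistence** [14]. A compact normally hyperbolic invariant manifold of a diffeomorphism, defined near that manifold, persists under $C^1$-small perturbations as a $C^1$-close invariant manifold.

## 3. The shifted HZ-type schemes

With exact line search, $F_k^Ts_{k-1}=0$. The terms containing this factor vanish, and $\theta_k$ does not affect the iterates. Both directions then take the following form, with $\omega=1$ for $M_k$ and $\omega=\frac12$ for $\overline M_k$.

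**Algorithm 1.**

**Step 0:** Choose $a_0$ and $\varsigma>0$. Put $d_0=-F_0$ and $k=0$.

**Step 1:** Let $a_{k+1}$ minimize $f$ on $a_k+\mathbb Rd_k$. Stop if $F_{k+1}=0$.

**Step 2:** Put
$$d_{k+1}=-F_{k+1}+\omega\frac{F_{k+1}^TAd_k}{d_k^T(A+\varsigma I)d_k}\,d_k,\tag{3.1}$$
increase $k$ by one, and return to Step 1.

We write $\mathcal N$ for the cost per digit when $\omega=1$, and $\overline{\mathcal N}$ when $\omega=\frac12$. Taking $\omega=1$ and $\varsigma=0$ would give CG. Multiplying $A$ and $\varsigma$ by a common positive factor leaves the iterates unchanged.

Define
$$p_k=\frac{F_k}{\|F_k\|},\quad q_k=\frac{-d_k}{\sqrt{d_k^TAd_k}},\quad m_k=\|q_k\|^2,\quad \tau_k=F_k^Tq_k,\quad \alpha_k=\frac{\|F_k\|}{\tau_k},\quad b_{k+1}=\frac{\|F_{k+1}\|}{\tau_k}.$$
Then $a_{k+1}=a_k-\tau_kq_k$ and $\tau_k^2=2(f_k-f_{k+1})$. With $q_{-1}=0$, also put
$$\eta_k=-p_k^TAq_{k-1},\qquad z_k=\varsigma m_{k-1},\qquad t_k=\frac{\omega\eta_k}{1+z_k},\qquad c_k=t_k(\eta_k-t_k).$$

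**Lemma 3.1.** *Until the algorithm stops,*
$$\alpha_kq_k=p_k+t_kq_{k-1},\qquad b_{k+1}p_{k+1}=\alpha_kp_k-Aq_k,\tag{3.2}$$
$$\alpha_kb_{k+1}p_k^Tp_{k+1}=-c_k,\qquad b_{k+1}\eta_{k+1}=b_{k+1}^2+c_k,\tag{3.3}$$
$$\alpha_k^2z_{k+1}=\varsigma+t_k^2z_k,\qquad 0<b_{k+1}\le\eta_{k+1}\le\sqrt L,\qquad \eta_k-t_k\le\alpha_k\le\sqrt L.\tag{3.4}$$
*In particular, $f_{k+1}\le(1-1/\kappa)f_k$, so $\mathcal N\le\kappa$ and $\overline{\mathcal N}\le\kappa$.*

*Proof.* By (3.1), $q_k$ is a multiple of $p_k+t_kq_{k-1}$. The inner product with $p_k$ identifies the factor, since $p_k^Tq_{k-1}=0$. The second equation of (3.2) is $F_{k+1}=F_k-\tau_kAq_k$.

Taking $A$-norms in the first equation gives $\alpha_k^2=p_k^TAp_k-2t_k\eta_k+t_k^2$. Hence
$$\alpha_kp_k^TAq_k=p_k^TAp_k-t_k\eta_k=\alpha_k^2+c_k.$$
The inner products of the second equation with $\alpha_kp_k$ and with $b_{k+1}p_{k+1}$ now give (3.3). By induction, $c_k\ge0$ and $\eta_{k+1}\ge b_{k+1}$, so $\alpha_k^2\le p_k^TAp_k\le L$.

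Euclidean norms in the first equation give the identity in (3.4). The other bounds follow from $\|Aq_k\|^2\le L$ and $\alpha_kq_k^TAq_{k-1}=t_k-\eta_k$. Finally, $\tau_k^2\ge\|F_k\|^2/L\ge2f_k/\kappa$. □

The derivation of (3.3) uses only (3.2), symmetry, and $p_k^Tp_k=q_k^TAq_k=1$. It does not use positivity of the inner product.

For the unit directions $u_k=q_k/\|q_k\|$, (3.2) reads
$$u_k=\cos\vartheta_k\,u_{k-1}+\sin\vartheta_k\,p_k,\qquad \cot\vartheta_k=t_k\sqrt{m_{k-1}},\tag{3.5}$$
where $0<\vartheta_k\le\pi/2$ and $u_{-1}=0$. If $\omega=1$, then
$$u_k^T(A+\varsigma I)u_{k-1}=0.\tag{3.6}$$

**Lemma 3.2.** *Let $\chi=(L+\varsigma)/(\mu+\varsigma)$. The cost per digit of Algorithm 1 is at least $(\kappa\chi^{-\omega}-1)/4$.*

*Proof.* Take $A=\operatorname{diag}(\mu,L)$ and $F_0=(1,t)^T$, where $t^2=\chi^{-\omega}$. If $d_k\parallel(1,t)$, then $F_{k+1}\parallel(-t,1)$. Thus $d_{k+1}\parallel(-t,1)-\beta(1,t)$, where, for both values of $\omega$,
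$$\beta=\frac{\omega t(\chi-1)}{1+\chi t^2}=\frac{1-t^2}{2t}.$$
So $d_{k+1}\parallel(1,-t)$, and the directions alternate. For $k\ge1$, the error $a_k-\bar a$ is $A$-orthogonal to $q_{k-1}$. Therefore
$$\frac{f_{k+1}}{f_k}=(q_k^TAq_{k-1})^2=\left(\frac{\kappa t^2-1}{\kappa t^2+1}\right)^2,$$
and the bound follows. □

## 4. Analysis of the scheme's rate: an upper bound

In Sections 4 and 5, $\omega=1$.

**Theorem 4.1.** *Let $\mu\le\varsigma\le L$. From any iterate, Algorithm 1 halves $f$ within $C\big(\sqrt{L\varsigma}/\mu+L/\sqrt{\mu\varsigma}\big)$ steps.*

*Proof.* As in potential arguments for CG [15], we follow the distance to the solution. Put
$$g_k=F_k^Tu_k,\qquad \delta_k=\tau_k\sqrt{m_k},\qquad \epsilon_k=\frac{\sin\vartheta_k}{\|F_k\|},\qquad B^2=1+\frac{\mu L}{\varsigma^2}.$$
Then $\epsilon_kg_k=\sin^2\vartheta_k$, $\delta_kg_k=\tau_k^2$ and $\epsilon_k\delta_k=\alpha_k^{-2}\ge1/L$. We also have
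$$g_k\le\cos\vartheta_k\,(g_{k-1}+\varsigma\delta_{k-1})\quad(k\ge1),\qquad \frac{m_k}{\sin^2\vartheta_k}\le\frac{B^2}\mu.\tag{4.1}$$
The first inequality follows from $g_k/\cos\vartheta_k=g_{k-1}b_k/t_k$ and $b_k/t_k\le1+z_k$. For the second, split $u_{k-1}$ along $u_k$ and its orthogonal complement in (3.6). This gives
$$\varsigma\cos\vartheta_k\le\sin\vartheta_k\|Au_k\|\le\sin\vartheta_k\sqrt{L/m_k},$$
and it remains to use $m_k\le1/\mu$.

Consider $K$ consecutive steps, renumbered $0,\dots,K-1$, with $f_K\ge f_0/2$. Put $\phi=2f_K$ and $R^2=2\phi/\mu$. Then $\sum\tau_k^2\le\phi$ and $\|a_k-\bar a\|\le R$. The numbers $W_k=(a_{k+1}-\bar a)^Tu_k$ satisfy
$$|W_k|\le R,\qquad W_k\ge\cos\vartheta_kW_{k-1}+\phi\epsilon_k-\delta_k,\qquad \sum\delta_kW_k\le R^2/2.\tag{4.2}$$
The last bound holds because step $k$ lowers $\|a-\bar a\|^2$ by $2\delta_kW_k+\delta_k^2$.

Set $U_{-1}=U_0^-=0$, and define
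$$U_k=\min\left\{\frac{6R}\phi,\ U_k^-+\frac{\epsilon_k}2\right\},\qquad U_{k+1}^-=\frac{U_k}{1+\varsigma\delta_kU_k}.$$
By (4.1) and induction, $g_kU_k^-\le\cos\vartheta_k$ and $g_kU_k\le\cos\vartheta_k+\frac12\sin^2\vartheta_k\le1$. Since $1-\cos\vartheta_k\le\epsilon_kg_k$, it follows that $U_k\le\cos\vartheta_kU_{k-1}+\frac32\epsilon_k$. Hence $Z_k=\phi U_k/3-W_k$ satisfies $Z_k\le3R$ and
$$Z_k\le Z_{k-1}^+-(\delta_k+\phi\epsilon_k/4)+\rho_k,\qquad \rho_k=(2\delta_k-\phi\epsilon_k/4)^+.$$

If $\rho_k>0$, then $\tau_k^2/\sin^2\vartheta_k=\delta_k/\epsilon_k>\phi/8$. In that case (4.1) gives $\rho_k\le2\tau_k^2B\sqrt{8/(\mu\phi)}$. Thus $\sum\rho_k\le4BR$, and
$$\sum_{k:\,Z_k>0}(\delta_k+\phi\epsilon_k/4)\le5BR.\tag{4.3}$$
Together with (4.2), this yields
$$\sum\delta_kU_k=\frac3\phi\sum\delta_k(W_k+Z_k)\le\frac{93B}\mu.\tag{4.4}$$

Next we bound $\sum\epsilon_k/U_k$. Indices with $U_k=6R/\phi$ have $Z_k>0$, so they contribute at most $4B$ by (4.3). For the other indices $k\ge1$,
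$$\frac{\epsilon_k}{2U_k}\le\ln\frac{U_k}{U_k^-}\le\ln\frac{U_k}{U_{k-1}}+\varsigma\delta_{k-1}U_{k-1}.$$
The right side is nonnegative for every $k\ge1$. Also $\epsilon_0\ge1/(LR)$, so $U_{K-1}/U_0\le24\kappa$. Since $B\varsigma/\mu\ge\sqrt\kappa$, we obtain
$$\sum\frac{\epsilon_k}{U_k}\le4B+2+2\ln(24\kappa)+\frac{186B\varsigma}\mu\le\frac{CB\varsigma}\mu.$$
The Cauchy-Schwarz inequality and (4.4) now give
$$K^2\le L\Big(\sum\delta_kU_k\Big)\Big(\sum\frac{\epsilon_k}{U_k}\Big)\le C\left(\frac{L\varsigma}{\mu^2}+\frac{L^2}{\mu\varsigma}\right).\qquad\square$$

## 5. Lower bounds from the standard start

### 5.1. Small shifts

A small shift can move the iteration onto a slow orbit, on which the direction keeps circling the top eigenvector.

**Lemma 5.1.** *Let $\varsigma>0$ and $\mu+\varsigma\le cL$. There are a $3\times3$ matrix $A$ satisfying (2.1) and a starting point for which Algorithm 1 never stops and, for all large $k$,*
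$$\|F_{k+1}\|\ge\left(1-C\frac{\mu+\varsigma}L\right)\|F_k\|.$$

*Proof.* Fix a small absolute constant $\delta$. Put $\lambda_*=\max\{\mu,\varsigma/\delta\}$; we may assume $\lambda_*\le\delta L$. Take
$$A=\operatorname{diag}(\lambda_0,\lambda_0+\epsilon,L),\qquad \lambda_0\in\{\lambda_*,2\lambda_*\},\qquad g=\frac{\lambda_0+\varsigma}{L-\lambda_0}=O(\delta).$$
The number $\epsilon>0$ is chosen last.

*Step 1: the motion of the directions.* For a unit vector $u$ that is not an eigenvector, put
$$\rho=u^TAu,\quad z=\frac\varsigma\rho,\quad \mathbf n=\frac{Au-\rho u}{\|Au-\rho u\|},\quad \mathbf b=u\times\mathbf n,\quad \Theta=\frac{\rho+\varsigma}{\|Au-\rho u\|}.$$
Evaluate these at $u_k$. By (3.6), there are numbers $T_k,T_k'$ with
$$\frac{u_{k-1}}{\cos\vartheta_k}=u_k-\Theta(\mathbf n+T_k\mathbf b),\qquad \frac{u_{k+1}}{\cos\vartheta_{k+1}}=u_k-\Theta(\mathbf n-T_k'\mathbf b).\tag{5.1}$$
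Thus $\Psi_k=\tan^2\vartheta_k$ satisfies
$$\Psi_k=\Theta^2(1+T_k^2),\qquad \Psi_{k+1}=\Theta^2(1+T_k'^2).\tag{5.2}$$
From (3.5) and (5.1),
$$\frac{F_{k+1}}{\|F_k\|}=p_k-\frac{\sin\vartheta_k}\rho Au_k=\frac{\cos\vartheta_k}{\sqrt{1+T_k^2}}\Big[-\big(z+(1+z)T_k^2\big)\mathbf n+T_k\mathbf b\Big].\tag{5.3}$$
The algorithm is therefore described by (5.1) and
$$T_0'=0,\qquad T_k'=\frac{T_k}{z+(1+z)T_k^2}\quad(k\ge1).\tag{5.4}$$

Let $y_k=(u_k)_3^2/g$. By (3.6),
$$y_{k-1}y_k=\cos^2\vartheta_k+O(\epsilon/\lambda_0).\tag{5.5}$$
Write $u=u_{k-1}$, $v=u_k$ and $N=u\times v$. Then $v_3N^TAu-u_3N^TAv=\epsilon N_1N_2$. By (5.1), this becomes
$$v_3\big(\rho(u)+\varsigma\big)T_{k-1}'=u_3\big(\rho(v)+\varsigma\big)T_k-\frac{\epsilon N_1N_2}{\cos\vartheta_k}.\tag{5.6}$$

*Step 2: a slow invariant circle.* First let $\epsilon=0$. Then
$$\Theta^2=\frac{g(1+y)^2}{y(1-gy)},\qquad z=\frac\varsigma{\lambda_0+(\lambda_0+\varsigma)y}\le\delta.$$
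The equation $y^{-2}-1=2\Theta^2/(1+z)$ has a root $y_*=1-4g(1+O(\delta))$. Suppose that $y_k=y_*$ and $T_k^2=(1-z)/(1+z)$. Then (5.2)–(5.6) give $T_k'=T_k$, $y_{k+1}=y_*$, $T_{k+1}=-T_k$ and $\|F_{k+1}\|=y_*\|F_k\|$. The third coordinate of $u_k$ alternates in sign. These states form circles in the space of pairs $(u,T)$, and two steps rotate each circle.

We check normal hyperbolicity. At these states, (5.4) gives $d\ln|T'|=(2z-1)\,d\ln|T|-(1+T^2)\,dz$. By (5.2),
$$d\ln\Psi_{k+1}=(2z-1)\,d\ln\Psi_k+B\,d\ln y_k,$$
where
$$B=2(1-z)\frac{d\ln\Theta^2}{d\ln y}-2T^2\frac{dz}{d\ln y}=z(1+O(\delta))-2g(1+O(\delta)).$$
Doubling $\lambda_0$ divides $z/g$ by $4+O(\delta)$. So one of the two choices of $\lambda_0$ has $B\ne0$, and we take that one.

Since $\Psi_k=1/(y_{k-1}y_k)-1$, the one-step normal multipliers $X$ solve
$$(X+1)(X+1-2z)+B\sin^2\vartheta_k\,X=0.$$
Their product is $1-2z\in(0,1)$, and neither is $\pm1$. Hence neither has modulus one.

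By (ii), for small $\epsilon>0$ there is a nearby circle $\mathcal C$, invariant under two steps. Along its orbits, $\|F_{k+1}\|\ge(1-6g)\|F_k\|$.

*Step 3: reaching the circle.* Each point of $\mathcal C$ determines a pair $(u,T')$ with $|T'|\le2$. Give this pair the index $0$ and work backwards. Given $(u_k,T_k')$, choose the small root
$$T_k=\frac{2zT_k'}{1+\sqrt{1-4z(1+z)T_k'^2}}$$
of the recurrence in (5.4). Then (5.1) defines $u_{k-1}$ and $T_{k-1}'$. All these quantities depend continuously on the point of $\mathcal C$.

Put $\epsilon_1=\epsilon\sqrt g/\lambda_0$. While the $y_k$ lie in $[\frac12,2]$ and $|T_k'|\le2$, we have $\sin\vartheta_k\asymp|(u_k)_3|\asymp\sqrt g$ and $\rho+\varsigma\asymp\lambda_0$. So (5.2), (5.5) and (5.6) give
$$|T_{k-1}'|\le C\delta|T_k'|+C\epsilon_1,\qquad \left|\ln\frac{y_{k-1}}{y_{k+1}}\right|\le CgT_k'^2+\frac{C\epsilon}{\lambda_0}.$$
Let $j=\lceil\log_2(1/\epsilon_1)\rceil$. For small $\delta$ and then small $\epsilon$, these estimates preserve the stated conditions for $j+1$ backward steps. They also give $|T_{-j}|\le C\delta\epsilon_1$.

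Let $\varphi$ be the angle of $u_{-j}$ around the third axis. At $k=-j$ we have $N_1N_2=-\frac12\sin^2\vartheta_k\,(\sin2\varphi+o(1))$ as $\epsilon\to0$. Where $\sin2\varphi=\pm1$, the last term of (5.6) therefore dominates, provided $\delta$ is small.

Each backward step changes the angle around the axis by $O(\sqrt g)$. Hence $u_{-j}$ winds once around the axis as we traverse $\mathcal C$, while its third coordinate keeps one sign. So $T_{-j-1}'$ takes both signs, and it vanishes somewhere.

At such a point, start Algorithm 1 with $F_0=u_{-j-1}$. By (5.4), it retraces the constructed directions and then follows an orbit of $\mathcal C$. Since $g\le C(\mu+\varsigma)/L$, the lemma follows. □

### 5.2. Larger shifts

We now prescribe coefficients of period two and construct a spectral measure that produces them. For CG, this is the classical correspondence with orthogonal polynomials [2]. With the shift, the residual polynomials are not orthogonal, and positivity of the measure has to be proved.

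**Lemma 5.2.** *If $L\kappa^{-2/3}\le\varsigma\le cL$, then $\mathcal N\ge\sqrt{L\varsigma}/(64\mu)$.*

*Proof.* Scale so that $L=16$. Put $h=\sqrt{3\varsigma}$ and $r=16\mu/h$. Then $h$ is small and $0<r\le h^2$.

*Step 1: the coefficients.* For $\omega=1$, Lemma 3.1 gives the scalar rule
$$c_0=0,\qquad z_{k+1}=\frac{c_k+\varsigma}{\alpha_k^2},\qquad t_{k+1}=\frac{b_{k+1}^2+c_k}{b_{k+1}(1+z_{k+1})},\qquad c_{k+1}=z_{k+1}t_{k+1}^2.\tag{5.7}$$
Prescribe $(\alpha_k^2,b_{k+1}^2)=(8,4)$ for odd $k$, and $(\alpha_k^2,b_{k+1}^2)=(1,2-2r)$ for even $k\ge2$. If $c_1=2x=O(h)$, then
$$c_2=x+\tfrac12\varsigma+\tfrac12x^2+O(h^3),\qquad c_3=2x+h^2-x^2+O(h^3).$$
So $c_3=c_1$ for some $x=h+O(h^2)$. With this value, choose $\alpha_0^2=\varsigma/z_3$ and $b_1=(1+z_3)t_3$. Then (5.7) produces a sequence of period two from $k=1$ on.

Put $e_k=t_kb_k$, $H_0=1$ and $H_k=H_{k-1}b_k/t_k$. Up to $O(h)$, we have $e_1=e_3=2$ and $e_2=4$. Up to $O(h^2)$,
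$$\alpha_0^2=\frac h3,\qquad H_1-H_0=h,\qquad H_2-H_1=-\frac h4,\qquad H_3-H_2=\frac h2.\tag{5.8}$$
For $k\ge1$, $H_{k+2}=\Gamma H_k$ with $\Gamma=1+h/4+O(h^2)$.

Define polynomials by $P_0=1$, $Q_{-1}=0$ and
$$\alpha_kQ_k=P_k+t_kQ_{k-1},\qquad b_{k+1}P_{k+1}=\alpha_kP_k-\lambda Q_k.$$
It suffices to find a positive measure $\nu$ on $[\mu,16]$ such that
$$\int P_k^2\,d\nu=\int\lambda Q_k^2\,d\nu=1\qquad(k\ge0).\tag{5.9}$$

Indeed, run Algorithm 1 in $L^2(\nu)$, with $A$ the multiplication by $\lambda$ and $F_0=1$. By (3.2), (5.7) and induction, it generates $p_k=P_k$ and $q_k=Q_k$. Hence $\tau_{k+2}^2=(1-r)\tau_k^2$ for $k\ge1$. As $2f_k=\sum_{j\ge k}\tau_j^2$, also $f_{k+2}=(1-r)f_k$.

Gauss quadrature rules for $\nu$ with more than $K$ nodes give finite problems (2.1) with the same $\tau_0,\dots,\tau_{K-1}$. Their values of $f_0$ converge to that of $\nu$. Therefore $E_K\ge f_K/f_0$, and $\mathcal N\ge1/r\ge\sqrt{L\varsigma}/(64\mu)$.

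*Step 2: a signed solution of (5.9).* In (i), we have $R_k=P_k\prod_{j<k}(b_{j+1}/\alpha_j)$. Replace $e_k$ by $e_k(1+\epsilon H_k)/(1+\epsilon H_{k-1})$, and multiply $\mathcal M$ by $1+\epsilon$. Both squared norms of index $k$ in (i) are then multiplied by $1+\epsilon H_k$.

Differentiate at $\epsilon=0$. The derivative of a monic orthogonal polynomial has lower degree, so it contributes nothing. Since $H_k\prod_{j=1}^ke_j=\prod_{j=1}^kb_j^2$, the derivative of the functional satisfies (5.9). By the resolvent identity, its Stieltjes series is
$$G(\lambda)=y_0+\sum_{k\ge1}(H_k-H_{k-1})\frac{\alpha_0^2\cdots\alpha_{k-1}^2}{e_1\cdots e_{k-1}}\,y_k(y_k-y_{k-1}),\qquad y_k=[(\lambda-\mathcal B)^{-1}]_{k0}.\tag{5.10}$$

To sum this series, put $\varrho^2=e_2e_3/8=(1-r)/\Gamma$. Define $\zeta(\lambda)$, with $|\zeta|\le1$, by
$$8\varrho(\zeta+\zeta^{-1})=\lambda^2-(9+e_2+e_3)\lambda+8+e_2e_3.\tag{5.11}$$
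We have $|\zeta|=1$ on two real intervals, which we call the bands, and $\zeta$ is analytic elsewhere. The four endpoints lie within $O(h)$ of $0$, $(15\mp\sqrt{97})/2$ and $15$.

If $e_1$ is replaced by $e_3$, the recurrence $\mathcal By=\lambda y$ has period two for $k\ge1$. Its minimal solution is
$$\phi_0=1,\qquad \phi_1=\frac{8\varrho\zeta+e_3}{8+e_3-\lambda},\qquad \phi_{k+2}=\varrho\zeta\phi_k.$$
At $\lambda=8+e_3$ we have $\varrho\zeta=-e_3/8$. So $\phi_1$ has no pole and is uniformly bounded. Put
$$\upsilon=\frac{e_3}{e_1}(1-\phi_1),\qquad D=\lambda(\phi_1+\upsilon)-\alpha_0^2\upsilon=\lambda+O\big(h(1+|\lambda|)\big).$$
Then $y_0=(\phi_1+\upsilon)/D$ and $y_k=\phi_k/D$ for $k\ge1$. For large $|\lambda|$, the series (5.10) is geometric over periods, with ratio $\Gamma\zeta^2$. Thus
$$G=y_0+\frac{\alpha_0^2}{D^2}\Sigma,\qquad \Sigma=-(H_1-1)\phi_1\upsilon+\frac N{1-\Gamma\zeta^2},\tag{5.12}$$
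where
$$N=\frac8{e_1}\left[(H_2-H_1)\phi_2(\phi_2-\phi_1)+\frac{H_3-H_2}{e_2}\phi_3(\phi_3-\phi_2)\right].$$
We shall also use
$$S=\frac{\lambda G-1}{\alpha_0^2}=\frac\upsilon D+\frac\lambda{D^2}\Sigma.$$

The factor $1-\Gamma\zeta^2$ has four simple zeros $\lambda_1<\dots<\lambda_4$, one just outside each endpoint. Zeros of $D$ can occur only for $|\lambda|=O(h)$, and Step 3 excludes them, also on the bands. By Cauchy's formula, $G(\lambda)=\int(\lambda-t)^{-1}d\nu(t)$ for a real signed measure $\nu$ satisfying (5.9). It has density $-\pi^{-1}\operatorname{Im}G(\lambda+i0)$ on the bands and masses $w_i=\operatorname{Res}_{\lambda_i}G$. It remains to show that the density and the masses are nonnegative.

*Step 3: the lowest endpoint.* Write $\zeta=e^{-x}$, so that the complement of the bands corresponds to $\operatorname{Re}x>0$. Put $x_0=-\ln\varrho$ and $x_1=\frac12\ln\Gamma$. Both equal $h/8+O(h^2)$, and $x_0-x_1=-\frac12\ln(1-r)$.

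Let $U$ denote any function that is analytic on a fixed disk about $0$, real on the real axis, and equal to $1+O(h+|x|)$. By (5.11),
$$\lambda=-\tfrac8{15}(x-x_0)(x+x_0)U.$$
At $x=-x_0$, all $\phi_k$ equal $1$. Expanding there and using (5.8), we get
$$1-\phi_1=\tfrac45(x+x_0)U,\qquad \phi_1-\phi_2=\tfrac15(x+x_0)U,\qquad N=-\tfrac h5(x+x_0)U,$$
$$1-\Gamma\zeta^2=2(x-x_1)U,\qquad D=-\tfrac8{15}(x+x_0)(x+x_2)U,$$
with a real $x_2=3h/8+O(h^2)$. So $D$ has no zero with $\operatorname{Re}x\ge0$. Also $\lambda_1=\frac{rh}{15}(1+O(h))\ge\mu$, and $\nu$ is supported in $[\mu,16]$. Substitution gives
$$\frac23S=-\frac U{x+x_2}+\frac h8\,\frac{(x-x_0)U}{(x-x_1)(x+x_2)^2}.$$
Since $0<x_0-x_1=O(h^2)$, partial fractions yield
$$\frac23S=-\frac{1+O(h)}{x+x_2}+\frac{(1+O(h))\,x_2}{3(x+x_2)^2}-\frac w{x-x_1}+V(x),$$
with real coefficients and $w>0$. The remainder $V$ is analytic and real on the real axis. It is $O(1)$ by the maximum principle.

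As $d\lambda/dx<0$ at $x_1$, we get $w_1>0$. The upper side of the band is $x=-i\theta$ with $\theta>0$. There,
$$\frac23\operatorname{Im}S\le-\frac{(\frac13-O(h))\,\theta}{x_2^2+\theta^2}+O(\theta)<0$$
when $h$ and $\theta$ are below an absolute constant. So the density is nonnegative in a fixed neighborhood of this endpoint.

*Step 4: the other masses.* At $\lambda_2$ and $\lambda_3$, up to $O(h)$, we have $\phi_2=-1$, $\phi_1=6/(\lambda-10)$ and $(\lambda-10)(\lambda-5)=18$. Hence
$$N=\frac{4h}{10-\lambda}+O(h^2).$$
This is positive at $\lambda_2$ and negative at $\lambda_3$. The function $1-\Gamma\zeta^2$ increases at $\lambda_2$ and decreases at $\lambda_3$. By (5.12), $w_2,w_3>0$.

For $w_4$, recall that (3.3) also holds for the signed form given by $\nu$. Its second identity and (5.7) show by induction that $\eta_k=(1+z_k)t_k$ for this form. Its first identity then shows that
$$J=\int(P_kP_{k+1}+P_{k+1}P_{k+2})\,d\nu$$
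is a negative constant for $k\ge1$.

Let $k\to\infty$. Over one period, the recurrence for $P_k$ has multipliers $\Gamma^{-1/2}\zeta^{\pm1}$. So $P_k\to0$ uniformly on the bands. At $\lambda_2$ and $\lambda_3$, the $P_k$ are bounded and $P_k+P_{k+2}\to0$. At $\lambda_1$ and $\lambda_4$, they approach sequences of period two, so $P_kP_{k+1}$ has limits $\ell_1$ and $\ell_4$. Multiplying
$$(\alpha_k^2+e_k-\lambda)P_k=\alpha_kb_{k+1}P_{k+1}+t_k\alpha_{k-1}P_{k-1}$$
by $P_k$ shows that $\ell_1\ge0\ge\ell_4$. Since $2(w_1\ell_1+w_4\ell_4)=J<0$ and $w_1>0$, we conclude that $w_4>0$.

*Step 5: the rest of the density.* Away from the four endpoints, $S=S_0+O(h)$, where
$$S_0=\frac{8(1-\zeta)-\lambda}{\lambda(10-\lambda)}$$
is evaluated with the coefficients of (5.11) at $h=r=0$. On the upper side of both bands, $\operatorname{Im}S_0\le-c|\operatorname{Im}\zeta|$. So the density is positive there for small $h$.

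Near each of the three remaining endpoints, write $\zeta=\pm e^{-x}$. On a fixed disk in $x$, (5.12) gives
$$S=S_0(x)+\frac w{x-x_1}+V(x),$$
where $V=O(h)$ is analytic and real on the real axis.

At a right endpoint, the upper side of the band is $x=i\theta$ with $\theta>0$, and positivity of the mass means $w>0$. At a left endpoint, it is $x=-i\theta$, and $w<0$. In both cases the pole term has negative imaginary part. Hence $\operatorname{Im}S\le-c\theta+O(h\theta)<0$, and $\nu$ is a positive measure. □

### 5.3. The main result

**Theorem 5.3.** *There are absolute constants $\kappa_0,c,C>0$ such that, for $\kappa\ge\kappa_0$ and every $\varsigma>0$, Algorithm 1 with $\omega=1$ satisfies*
$$c\min\left\{\kappa,\ \frac{\sqrt{L\varsigma}}\mu+\frac L\varsigma\right\}\le\mathcal N\le C\min\left\{\kappa,\ \frac{\sqrt{L\varsigma}}\mu+\frac L{\sqrt{\mu\varsigma}}\right\}.$$
*In particular, $c\kappa^{2/3}\le\inf_{\varsigma>0}\mathcal N\le C\kappa^{3/4}$.*

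*Proof.* The upper bound combines Lemma 3.1 and Theorem 4.1.

For the lower bound, fix $c_*$ so small that the smallness conditions of Lemmas 5.1 and 5.2 hold when $\mu,\varsigma\le c_*L$. There are three cases.

- If $\varsigma>c_*L$, then $\chi\le1+1/c_*$, and Lemma 3.2 gives $\mathcal N\ge c\kappa$.
- If $L\kappa^{-2/3}\le\varsigma\le c_*L$, then $L/\varsigma\le\kappa^{2/3}\le\sqrt{L\varsigma}/\mu$, and Lemma 5.2 applies.
- If $\varsigma<L\kappa^{-2/3}$, these inequalities are reversed, and Lemma 5.1 gives $\mathcal N\ge cL/(\mu+\varsigma)$.

In every case $\mathcal N\ge c\kappa^{2/3}$. The choice $\varsigma=\sqrt{\mu L}$ gives $\mathcal N\le C\kappa^{3/4}$. □

Thus, as $\kappa\to\infty$, the direction beats steepest descent by an unbounded factor if and only if $\varsigma/\mu\to\infty$ and $\varsigma/L\to0$.

## 6. The symmetrized direction

The next proof uses a bounded quantity that nearly increases along the iteration. Akaike [16] used a monotone quantity in a similar way for steepest descent.

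**Theorem 6.1.** *For $\kappa\ge4$ and every $\varsigma>0$, Algorithm 1 with $\omega=\frac12$ satisfies*
$$\frac\kappa8\sqrt{\frac{\mu+\varsigma}{L+\varsigma}}\le\overline{\mathcal N}\le57\kappa\sqrt{\frac{\mu+\varsigma}{L+\varsigma}}.$$

*Proof.* Lemma 3.2 gives the lower bound, since $\kappa/\sqrt\chi\ge2$. Lemma 3.1 gives the upper bound if $\varsigma>L$. So let $\varsigma\le L$.

Here $c_k=t_k^2(1+2z_k)$ and $\alpha_k\ge t_k(1+2z_k)$. Thus $c_k\le\alpha_k^2$, and (3.4) gives
$$z_{k+1}\le\frac\varsigma{\alpha_k^2}+z',\qquad z'=\frac{z_k}{(1+2z_k)^2}\le\frac18.\tag{6.1}$$
Put $\Omega_k=t_k^2(1+z_k)\le L/4$ and $\Delta_k=b_k-\eta_k/2$. By (3.3), $(1+z_{k+1})\Omega_{k+1}=c_k+\Delta_{k+1}^2$. Moreover,
$$\frac{c_k}{1+z'}=\frac{t_k^2(1+2z_k)^3}{(1+z_k)(1+4z_k)}\ge\Omega_k.$$
Hence $\Omega_{k+1}\ge\Omega_k-\varsigma+\Delta_{k+1}^2/(1+z_{k+1})$, and
$$\sum_{k=1}^K\frac{\Delta_k^2}{1+z_k}\le\frac L4+K\varsigma.\tag{6.2}$$

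Let $\pi_k=1-f_{k+1}/f_k$ and $v_k=\|F_k\|^2/(2f_k)\in[\mu,L]$. Then $v_k=\alpha_k^2\pi_k$ and $(1-\pi_k)v_{k+1}=b_{k+1}^2\pi_k$. So $\max\{v_k,v_{k+1}\}\le2L\pi_k$.

Since $F_k^TA^{-1}F_{k+1}=2f_{k+1}\ge0$, (3.3) gives
$$2\mu f_k\le\|F_k+F_{k+1}\|^2=\|F_k\|^2-\|F_{k+1}\|^2+4\Delta_{k+1}\tau_k\|F_{k+1}\|.$$
Dividing by $2f_k$, we obtain
$$v_{k+1}-v_k+\mu\le\pi_kv_{k+1}+4|\Delta_{k+1}|\sqrt{\pi_kv_{k+1}}.\tag{6.3}$$

Put $\ell=\mu K/(40\sqrt{L(\mu+\varsigma)})$, with $K$ so large that $\ell\ge1$. Suppose $f_K>e^{-\ell}f_0$, so that $\sum_{k<K}\pi_k<\ell$. Let $V=8L\ell/K$ and $\hat v_k=\min\{v_k,V\}$. Let $I_k=1$ if $\max\{v_k,v_{k+1}\}<V$, and $I_k=0$ otherwise. At most $K/4$ indices have $I_k=0$.

Dividing (6.3) by $v_{k+1}/V$ when $v_{k+1}\ge V$, we find in all cases that
$$\hat v_{k+1}-\hat v_k+\mu I_k\le\pi_kV+4|\Delta_{k+1}|\sqrt{\pi_kV}.\tag{6.4}$$
If $z_{k+1}>1$, then (6.1) gives $\pi_k\ge\mu/(2\varsigma)$. So the number $E$ of such indices is at most $2\ell\varsigma/\mu$. Use $\hat v_{k+1}-\hat v_k\le V$ for them, and (6.4) for the rest. By (6.2) and the Cauchy-Schwarz inequality,
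$$\mu\left(\tfrac34K-E\right)\le V(1+\ell+E)+4\sqrt{V\ell}\,\sqrt{L/2+2K\varsigma}.$$
After division by $\mu K$, this implies
$$\frac34\le\frac{18}{40}+\frac{16}{40^2}+\frac{8\kappa\ell}{K^{3/2}},$$
which is false for large $K$. Hence $E_K\le e^{-\ell}$ for all large $K$, and $\overline{\mathcal N}\le40\sqrt{L(\mu+\varsigma)}/\mu$. The claim follows because $L+\varsigma\le2L$. □

## 7. Concluding remarks

Under exact line search on convex quadratics, every constant shift of the secant vector costs the HZ direction its $\sqrt\kappa$ rate. Making the shift tiny does not help in the worst case: the cost per digit is then of the same order as for steepest descent. The matrices $M_k$ and $\overline M_k$ satisfy the same descent inequality, yet for $0<\varsigma\le\mu$ their costs per digit differ by a factor of order $\sqrt\kappa$.

The lower bounds are statements about exact arithmetic and high accuracy. In Lemma 5.1, the slow phase may begin only after $f$ has fallen by a large factor. We have not determined the order of $\mathcal N$ for $\mu\ll\varsigma\ll\sqrt{\mu L}$, so the exponent for the best constant shift is only known to lie in $[\frac23,\frac34]$.
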